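# A short proof of geometric ergodicity for the asymmetric linear double autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the stationarity theorem of Tan and Zhu (2020) for the asymmetric linear double autoregression. Doeblin's splitting argument is applied to the set of distributions whose coordinates obey a fixed moment bound. Existence, uniqueness, finiteness of the moment and the geometric rate all follow from one decomposition, with no drift criterion or ergodic theorem for Markov chains. The moment order may be any positive real number. A streamlined proof of the consistency and asymptotic normality of the quasi-maximum likelihood estimator (QMLE) is also provided.

## 1 Introduction

Financial returns often show serial dependence in both location and scale, and double autoregressive (DAR) models describe the two with a single recursion. Ling (2007) studied the DAR model of order $p$, and Zhu, Zheng and Li (2018) made its conditional standard deviation linear in the absolute lagged values. Tan and Zhu (2020) then allowed rises and falls to affect volatility differently. Their main structural result, Theorem 1 below, gives conditions for a unique, geometrically ergodic stationary solution.

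The existing proofs of such results have two layers. The first builds a Lyapunov function on $\mathbb R^p$ and verifies a pointwise drift inequality. Tan and Zhu (2020) choose the weights of this function from a system of inequalities, and handle higher moments by a multinomial expansion. Cline and Pu (2004, Theorem 2.1 and Corollary 2.2), following Lu and Jiang (2001), give a shorter version with explicit weights and Jensen's inequality.

The second layer turns the drift inequality into geometric ergodicity, and is usually quoted from Tweedie (1983), Feigin and Tweedie (1985) or Meyn and Tweedie (1993). The simplest proofs of it known to us are due to Hairer and Mattingly (2011) and Cañizo and Mischler (2023, Section 3). They either tune a weighted norm and prove contraction in two separate regimes, or control two norms through a $2\times2$ system of inequalities. This paper needs neither layer, and it makes two contributions.

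First, Section 2 obtains the stationarity theorem from the following observation. Let $\mathcal M$ be the set of laws on $\mathbb R^p$ whose coordinates have $\kappa$th absolute moments at most $K$, where $K$ is large. After $p$ transitions, all these laws share a common component, and their moments are uniformly smaller than $K$. We can therefore remove a small common part, renormalize, and still be in $\mathcal M$. Repeating this gives geometric convergence.

Removing a common component is Doeblin's idea. Keeping the renormalized remainder in a fixed class is borrowed from coupling proofs for expanding maps, where the class consists of regular densities; see Young (1999), Zweimüller (2004) and Korepanov, Kosloff and Melbourne (2019). Markov's inequality is used to find the common component as in Cañizo and Mischler (2023, Lemma 3.1). Our contribution is to run this argument on a class defined by coordinatewise moments, which suits an autoregression of any order.

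Secondly, Section 3 shortens the proof of the QMLE theorem of Tan and Zhu (2020). The gain here is more modest, since the outline remains the classical one. We center the log-likelihood at the true parameter, a familiar device (see, for example, Francq and Zakoïan, 2004), and express it through bounded regressors.

Section 4 concludes, and the Appendix contains the proofs. Throughout, $x^+=\max(x,0)$ and $x^-=\min(x,0)$. For a vector $x$, let $|x|=\max_i|x_i|$ and let $\delta_x$ be the point mass at $x$. We write $\|Z\|_\kappa=(E|Z|^\kappa)^{1/\kappa}$ for a random variable and $\|\mu\|_{TV}=\sup_B|\mu(B)|$ for a signed measure.

## 2 Asymmetric linear double autoregression

Let $Y_t=(y_t,\dots,y_{t-p+1})'$ and $\alpha=(\alpha_1,\dots,\alpha_p)'$. The model of order $p$ is

$$
y_t=\alpha'Y_{t-1}+\eta_t\,\sigma(Y_{t-1}),\qquad 
\sigma(x)=\omega+\sum_{i=1}^p\left(\beta_{i+}x_i^+-\beta_{i-}x_i^-\right). \tag{2.1}
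$$

Here $\omega>0$, $\beta_{i+},\beta_{i-}\ge0$, and the $\eta_t$ are i.i.d. with $E\eta_t=0$ and $E\eta_t^2=1$.

As in the proofs of Tan and Zhu (2020), a solution is understood to have $\eta_t$ independent of $\{y_s:s<t\}$, and uniqueness refers to its law. Thus $\{Y_t\}$ is a Markov chain. Its kernel is denoted by $P$, so that $\mu P^n$ is the law of $Y_n$ when $Y_0$ has law $\mu$.

**Assumption 1.** The innovation $\eta_t$ has a continuous, strictly positive density $f$ on $\mathbb R$, and $\kappa>0$ is such that $E|\eta_t|^\kappa<\infty$.

**Theorem 1.** *Let Assumption 1 hold, together with one of the following:*

*(i) $\kappa\le1$ and $a:=\sum_{i=1}^p\max\{E|\alpha_i+\beta_{i+}\eta_t|^\kappa,\ E|\alpha_i-\beta_{i-}\eta_t|^\kappa\}<1$;*

*(ii) $\kappa>1$ and $a:=E\big[\big(\sum_{i=1}^p\max\{|\alpha_i+\beta_{i+}\eta_t|,\ |\alpha_i-\beta_{i-}\eta_t|\}\big)^\kappa\big]<1$.*

*Then model (2.1) has a unique strictly stationary solution, and $E|y_t|^\kappa<\infty$. The solution is geometrically ergodic: if $\pi$ is the stationary law of $Y_t$, there is an $\epsilon\in(0,1)$ such that*

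$$
\|P^n(x,\cdot)-\pi\|_{TV}\le(1+|x|^\kappa)(1-\epsilon)^{\lfloor n/p\rfloor},\qquad x\in\mathbb R^p,\ n\ge0. \tag{2.2}
$$

This contains Theorem 1 of Tan and Zhu (2020), in which case (ii) is stated for integer $\kappa$. Uniqueness holds among all strictly stationary solutions, with no moment restriction on the competitors. The two cases differ only in the first estimate of the proof.

**Remark 1.** Only unconditional moments are estimated. This is why the lags need no weights: the bound $\max_iE|y_{t-i}|^\kappa\le K$ passes from one time to the next by induction. It also lets us condition on the innovation rather than on the past, which reduces case (ii) to Minkowski's inequality.

## 3 Model estimation

Write $\theta=(\alpha',\beta')'$, where $\beta=(\omega,\beta_{1+},\dots,\beta_{p+},\beta_{1-},\dots,\beta_{p-})'$, and let $\theta_0=(\alpha_0',\beta_0')'$ be the true value. With $X_t=(1,y_t^+,\dots,y_{t-p+1}^+,-y_t^-,\dots,-y_{t-p+1}^-)'$, the Gaussian QMLE is

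$$
\widehat\theta_n=\arg\max_{\theta\in\Theta}\sum_{t=p+1}^n\ell_t(\theta),\qquad
\ell_t(\theta)=-\ln(\beta'X_{t-1})-\frac{(y_t-\alpha'Y_{t-1})^2}{2(\beta'X_{t-1})^2}.
$$

**Assumption 2.** The data come from a strictly stationary and ergodic solution of (2.1), and $\eta_t$ has a continuous, strictly positive density on $\mathbb R$.

**Assumption 3.** The set $\Theta\subset\mathbb R^p\times(0,\infty)^{2p+1}$ is compact and contains $\theta_0$ in its interior.

Define the normalized regressors $U_t=Y_{t-1}/(\beta_0'X_{t-1})$ and $W_t=X_{t-1}/(\beta_0'X_{t-1})$, and put

$$
s_t=\big(\eta_tU_t',\ (\eta_t^2-1)W_t'\big)',\qquad 
\Sigma=\operatorname{diag}\{E(U_tU_t'),\ 2E(W_tW_t')\}.
$$

**Theorem 2.** *Let Assumptions 2 and 3 hold. Then $\Sigma$ is positive definite and, as $n\to\infty$:*

*(i) $\widehat\theta_n\to\theta_0$ almost surely;*

*(ii) if $E\eta_t^4<\infty$, then $\sqrt n(\widehat\theta_n-\theta_0)$ converges in law to $N(0,\Sigma^{-1}\Omega\Sigma^{-1})$, where $\Omega=E(s_ts_t')$.*

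The matrices $\Sigma$ and $\Omega$ are those of Tan and Zhu (2020, Theorem 2). Their fractional moment condition on $y_t$ is not needed.

## 4 Conclusion and discussion

This paper derives the stationarity theorem for the asymmetric linear DAR model from one splitting of a set of laws with bounded moments. The model enters only through the moment bound (A.1) and the continuity and positivity of the density (A.2). Hence the same proof applies to any autoregression of order $p$ with these two properties. The conditions of Theorem 1 remain only sufficient; for sharp conditions on related models in terms of a Lyapunov exponent, see Cline and Pu (2004).

## Appendix: Technical proofs

### A.1 Proof of Theorem 1

*Step 1: a moment bound.* We find constants $K\ge1$ and $K'\in(0,K)$ such that

$$
\max_{1\le i\le p}E|y_{t-i}|^\kappa\le K\quad\Longrightarrow\quad E|y_t|^\kappa\le K'. \tag{A.1}
$$

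Write $y_t=\sum_ic_iy_{t-i}+\omega\eta_t$, where $c_i=\alpha_i+\beta_{i+}\eta_t$ if $y_{t-i}\ge0$ and $c_i=\alpha_i-\beta_{i-}\eta_t$ otherwise. Put $b=\omega^\kappa E|\eta_t|^\kappa$ and assume the left side of (A.1).

In case (i), subadditivity of $u\mapsto u^\kappa$ and conditioning on $Y_{t-1}$ give $E|y_t|^\kappa\le aK+b$.

In case (ii), $|c_i|\le m_i:=\max\{|\alpha_i+\beta_{i+}\eta_t|,|\alpha_i-\beta_{i-}\eta_t|\}$, which depends on $\eta_t$ alone. Minkowski's inequality, applied first given $\eta_t$ and then unconditionally, gives

$$
\|y_t\|_\kappa\le\Big\|K^{1/\kappa}\sum_im_i+\omega|\eta_t|\Big\|_\kappa\le(aK)^{1/\kappa}+b^{1/\kappa}.
$$

In both cases the resulting bound $K'$ on $E|y_t|^\kappa$ satisfies $K'/K\to a<1$ as $K\to\infty$. So (A.1) holds for a large $K$, which we now fix.

*Step 2: splitting.* Let $\mathcal M$ be the set of probability measures $\mu$ on $\mathbb R^p$ with $\int|x_i|^\kappa\,d\mu\le K$ for every $i$. Start the chain from $\mu\in\mathcal M$. By (A.1) and induction, $E|y_t|^\kappa\le K'$ for all $t\ge1$. Hence $\mu P^n\in\mathcal M$ for all $n$, and every coordinate has $\kappa$th absolute moment at most $K'$ under $\mu P^p$.

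The density of $Y_p$ at $z=(y_p,\dots,y_1)'$, given $Y_0=x$, is

$$
q(x,z)=\prod_{t=1}^p\frac1{\sigma(Y_{t-1})}\,f\!\left(\frac{y_t-\alpha'Y_{t-1}}{\sigma(Y_{t-1})}\right). \tag{A.2}
$$

It is continuous and positive in $(x,z)$. By Markov's inequality, the cube $A=\{x:|x|^\kappa\le2pK\}$ has $\mu(A)\ge1/2$. Let $\nu$ be the uniform law on $[0,1]^p$, and set

$$
\epsilon=\min\Big\{\tfrac12\min_{A\times[0,1]^p}q,\ \ 1-K'/K\Big\}\in(0,1).
$$

Neither $\nu$ nor $\epsilon$ depends on $\mu$, and $\mu P^p\ge\epsilon\nu$. Therefore $\mu^*=(\mu P^p-\epsilon\nu)/(1-\epsilon)$ is a probability measure, and its coordinate moments are at most $K'/(1-\epsilon)\le K$. That is, for every $\mu\in\mathcal M$,

$$
\mu P^p=\epsilon\nu+(1-\epsilon)\mu^*\quad\text{with }\mu^*\in\mathcal M. \tag{A.3}
$$

*Step 3: iteration.* For $\mu_1,\mu_2\in\mathcal M$, (A.3) gives $(\mu_1-\mu_2)P^p=(1-\epsilon)(\mu_1^*-\mu_2^*)$. Apply this $\lfloor n/p\rfloor$ times. Since two probability measures are at distance at most one,

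$$
\|\mu_1P^n-\mu_2P^n\|_{TV}\le(1-\epsilon)^{\lfloor n/p\rfloor}. \tag{A.4}
$$

Taking $\mu_1=\delta_0$ and $\mu_2=\delta_0P^k$ shows that $\{\delta_0P^n\}$ is Cauchy in total variation. Its limit $\pi$ is an invariant probability measure, because $P$ does not increase total variation distance. Passing to the limit also gives $\int\min(|x_i|^\kappa,N)\,d\pi\le K$ for every $N$, so $\pi\in\mathcal M$.

For $x\in\mathbb R^p$, let $\lambda=1/(1+|x|^\kappa)$. Since $K\ge1$, the laws

$$
\mu_1=\lambda\delta_x+(1-\lambda)\delta_0,\qquad \mu_2=\lambda\pi+(1-\lambda)\delta_0
$$

both lie in $\mathcal M$. For this pair, (A.4) divided by $\lambda$ is exactly (2.2).

If $\tilde\pi$ is any invariant law, then $\tilde\pi(B)=\int P^n(x,B)\,\tilde\pi(dx)\to\pi(B)$ by (2.2) and bounded convergence, so $\tilde\pi=\pi$. Finally, starting from $Y_0\sim\pi$ makes $\{(y_t,\eta_t)\}_{t\ge1}$ stationary, and Kolmogorov's extension theorem extends it to all integer $t$. This solution has $E|y_t|^\kappa\le K$. ∎

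### A.2 Proof of Theorem 2

We use Birkhoff's ergodic theorem and the central limit theorem of Billingsley (1961). In vector form, the latter says that a stationary, ergodic, square-integrable martingale difference sequence $\{\xi_t\}$ satisfies $n^{-1/2}\sum_{t=1}^n\xi_t\to N(0,E\xi_1\xi_1')$ in law. Every summand below is a fixed function of $(y_t,Y_{t-1})$, so the sequences are stationary and ergodic.

*Step 1: uniform convergence.* Enclose $\Theta$ in a compact box $\bar\Theta\subset\mathbb R^p\times(0,\infty)^{2p+1}$. With $u_t=(\alpha-\alpha_0)'U_t$ and $r_t=\beta'W_t$,

$$
g_t(\theta):=\ell_t(\theta_0)-\ell_t(\theta)=\ln r_t+\frac{(\eta_t-u_t)^2}{2r_t^2}-\frac{\eta_t^2}2 .
$$

On $\bar\Theta$, the quantity $\beta'X_{t-1}$ lies between two fixed positive multiples of $1+\sum_i|y_{t-i}|$. Thus $U_t$, $W_t$ and $1/r_t$ are bounded by a constant. Consequently, $g_t$ and its derivatives up to order three are bounded on $\bar\Theta$ by a constant times $1+\eta_t^2$.

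Let $G_n=(n-p)^{-1}\sum_{t=p+1}^ng_t$. By the ergodic theorem, almost surely, $G_n$ and $\nabla^2G_n$ converge on a countable dense subset of $\bar\Theta$ and have Lipschitz constants bounded in $n$. They therefore converge uniformly to the continuous functions $G=Eg_t$ and $H=E\nabla^2g_t$.

*Step 2: consistency.* Suppose $h'\Sigma h=0$, where $h=(h_\alpha',h_\beta')'$. Then $h_\alpha'Y_{t-1}=h_\beta'X_{t-1}=0$ almost surely. Both are continuous functions of $Y_{t-1}$, which has a positive density by (A.2), so both vanish on all of $\mathbb R^p$. Evaluating at the origin and at the coordinate vectors $\pm e_i$ gives $h=0$. Hence $\Sigma$ is positive definite.

Conditioning on $Y_{t-1}$ gives

$$
2G(\theta)=E\left[(r_t^{-2}-1-\ln r_t^{-2})+u_t^2/r_t^2\right]\ge0,
$$

with equality only if $r_t=1$ and $u_t=0$ almost surely. In that case

$$
(\theta-\theta_0)'\Sigma(\theta-\theta_0)=E[u_t^2+2(r_t-1)^2]=0,
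$$

so $\theta=\theta_0$. Since $G_n(\widehat\theta_n)\le G_n(\theta_0)=0$, uniform convergence shows that, almost surely, $G\le0$ at every limit point of $\widehat\theta_n$. By compactness, (i) follows.

*Step 3: normality.* Differentiation at $\theta_0$ gives

$$
\nabla g_t(\theta_0)=-s_t,\qquad
\nabla^2g_t(\theta_0)=\begin{pmatrix}U_tU_t'&2\eta_tU_tW_t'\\ 2\eta_tW_tU_t'&(3\eta_t^2-1)W_tW_t'\end{pmatrix},
$$

so $H(\theta_0)=\Sigma$. Almost surely, $\widehat\theta_n$ is eventually interior to $\Theta$. Then $\nabla G_n(\widehat\theta_n)=0$, and hence

$$
\left[\int_0^1\nabla^2G_n\big(\theta_0+v(\widehat\theta_n-\theta_0)\big)\,dv\right](\widehat\theta_n-\theta_0)=\frac1{n-p}\sum_{t=p+1}^ns_t .
$$

The matrix in brackets tends to $\Sigma$ by Steps 1 and 2. The $s_t$ are martingale differences, and they are square integrable when $E\eta_t^4<\infty$. Billingsley's theorem and Slutsky's lemma give (ii). ∎

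## References

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society* 12, 788–792.

Cañizo, J. A. and Mischler, S. (2023). Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. *Journal of Functional Analysis* 284. arXiv:2110.09650.

Cline, D. B. H. and Pu, H. H. (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. *Annals of Applied Probability* 14, 1920–1949.

Feigin, P. D. and Tweedie, R. L. (1985). Random coefficient autoregressive processes: a Markov chain analysis of stationarity and finiteness of moments. *Journal of Time Series Analysis* 6, 1–14.

Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10, 605–637.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser. arXiv:0810.2777.

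Korepanov, A., Kosloff, Z. and Melbourne, I. (2019). Explicit coupling argument for nonuniformly hyperbolic transformations. *Proceedings of the Royal Society of Edinburgh A* 149. arXiv:1602.03795.

Ling, S. (2007). A double AR($p$) model: structure and estimation. *Statistica Sinica* 17, 161–175.

Lu, Z. and Jiang, Z. (2001). $L_1$ geometric ergodicity of a multivariate nonlinear AR model with an ARCH term. *Statistics & Probability Letters* 51, 121–130.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

Tan, S. and Zhu, Q. (2020). Asymmetric linear double autoregression. arXiv:2007.09649.

Tweedie, R. L. (1983). Criteria for rates of convergence of Markov chains, with application to queueing and storage theory. In *Probability, Statistics and Analysis*. Cambridge University Press.

Young, L.-S. (1999). Recurrence times and rates of mixing. *Israel Journal of Mathematics* 110, 153–188.

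Zhu, Q., Zheng, Y. and Li, G. (2018). Linear double autoregression. *Journal of Econometrics* 207, 162–174.

Zweimüller, R. (2004). Kuzmin, coupling, cones, and exponential mixing. *Forum Mathematicum* 16, 447–457.
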